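# Efficiency in the Regression Discontinuity Model with a Random Cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porter (2003) showed that, under smoothness conditions, a regression discontinuity effect can be estimated at the rate available in a randomized experiment. This paper determines how the two designs compare when mean squared error is averaged over a random cut-off. Errors are normal with a common variance, and the two regression functions are restricted separately.

First, let the cut-off fall at a uniform quantile of a continuously distributed running variable. For arbitrary uniformly bounded function classes and any known covariate distribution, the minimax risk is within constant factors of Shannon capacity divided by sample size. Every polynomial experimental rate slower than root-$n$ therefore carries over, whatever the frontier. For infinite classes that are totally bounded in the supremum norm, the capacity formula is asymptotically exact for estimating the two conditional means.

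Second, for Sobolev smoothness of integer order $p$ in $d$ dimensions, with a smooth frontier and regular densities, I find the exact asymptotic minimax risk for the treatment effect among all estimators. The discontinuity design needs $1+p/d$ times as many observations as a balanced experiment.

Keywords: Regression Discontinuity Design, Efficiency Bound, Design Effect

JEL Classification: C13, C14, C21

## 1 Introduction

The regression discontinuity [RD] design is used where an experiment cannot be run, and it is natural to ask how much is lost. Goldberger (1972) gave the answer for a linear model. With a normal running variable cut at its mean, the RD design needs 2.75 times as many observations. Hahn, Todd, and Van der Klaauw (2001) removed the functional form assumption. Porter (2003) then proved that the optimal rate for the RD effect is Stone's (1980) rate for an interior point. He also observed that the bias of his estimators behaves as though treated and untreated units were seen on both sides of the cut-off.

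Porter's result raises two questions. Is the agreement with an experiment a property of differentiable functions, or of the design itself? And when the rates agree, how many more observations does the RD design need? The second question requires best constants among all estimators. As Porter notes, these were available only among linear smoothers.

This paper answers both questions when squared error is averaged over the position of the cut-off. The errors are normal, and no restriction links the two regression functions.

The agreement turns out to be a property of the design. Theorem 3 allows any uniformly bounded function classes, any known covariate distribution, and any continuously distributed running variable, cut at a uniform quantile. Up to constants, the minimax RD risk lies between the experimental risk and its average over smaller sample sizes. No continuity, convexity, or condition on the frontier is needed. The reason is that an RD estimator predicts the marginal unit's outcome from the units ranked ahead of it. Summed over cut-offs, these prediction errors measure the information in the whole sample, which does not depend on the ranking.

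For Sobolev classes with $p$ derivatives in $d$ dimensions, a smooth frontier, and regular densities, Theorem 4 gives the exact efficiency bound for the treatment effect. The cut-off distribution may be concentrated on an arbitrarily short fixed interval. The RD design needs exactly $1+p/d$ times the sample of a balanced experiment. With a scalar covariate and two derivatives, the factor is three.

Later work on optimality treats a fixed cut-off. Armstrong and Kolesár (2018), Gao (2018), and Imbens and Wager (2019) extend the minimax linear theory of Cheng, Fan, and Marron (1997). For convex classes, Donoho (1994) places the linear risk within a factor 1.25 of the minimax risk. Cattaneo, Titiunik, and Yu (2025) and Chen and Gao (2026) obtain rates along regular frontiers. Kluger and Owen (2023) compare RD and tie-breaker designs for local linear estimators. Random cut-offs motivate the placebo methods of Ganong and Jäger (2018) and Kettlewell and Siminski (2022). To my knowledge, neither the comparison for arbitrary classes nor the exact factor has appeared before.

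The tools come from information theory and filtering. In continuous-time white noise, Duncan (1970) equated one-sided estimation error with mutual information. Guo, Shamai, and Verdú (2005) related it to two-sided error, and No and Weissman (2014) gave a minimax version in terms of capacity. The chain rule is used here as in Barron (1999) and Yang and Barron (1999), and Kakade and Kalai (2005) give a related reduction for classification. The constant builds on Pinsker (1980), the filtering formula of Yovits and Jackson (1955), and the least favorable spectra of robust filtering (Vastola and Poor 1984). The steps added here are the reduction of the RD problem to prediction, a sharp form for sampled data in any order, and a least favorable prior that couples the two arms.

Section 2 defines the designs, and section 3 presents two estimators. Section 4 gives the optimality results. Section 5 discusses extensions, and section 6 concludes.

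## 2 Regression Discontinuity and Experimental Models

The covariates $x_1,\ldots,x_n$ are i.i.d. with distribution $P$. Outcomes are

$$y_i=m_{D_i}(x_i)+\varepsilon_i,\qquad m_0\in\mathcal M_0,\quad m_1\in\mathcal M_1,$$

and the treatment effect is $\alpha(x)=m_1(x)-m_0(x)$. A point $\bar x$ is drawn independently of the covariates and errors, and is observed. The object of interest is $\alpha(\bar x)$.

In the *RD design*, a known running variable $z(x)$ determines treatment, and $\bar x$ is the marginal unit:

$$D_i=\mathbf 1\{z(x_i)>z(\bar x)\}.$$

If $x$ is scalar, $z(x)=x$, and the $m_j$ are continuous, then $\alpha(\bar x)$ is the usual jump. With several covariates, $\bar x$ selects a frontier and a point on it. In the *experiment*, the $D_i$ are independent fair coin flips. This is a case of Porter's model (8).

The minimax RD risk is

$$R_n=\inf_{\hat\alpha}\sup_{m_0,m_1}E[\hat\alpha-\alpha(\bar x)]^2,$$

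where the expectation includes $\bar x$. Let $R_n^E$ be the same quantity in the experiment, where it is the usual integrated mean squared error. It is also useful to consider the RD risk for the two conditional means,

$$R_n^{\pm}=\inf_{\hat m_0,\hat m_1}\sup_{m_0,m_1}E\sum_{j=0,1}[\hat m_j-m_j(\bar x)]^2 .$$

The infima range over all estimators, which may depend on every feature of the model except $(m_0,m_1)$.

Only one cut-off is realized. The averaging expresses the restriction that the regression functions are fixed before the cut-off is chosen, so they cannot be tailored to it.

## 3 Estimators

### 3.1 Assumptions

**Assumption 1** *The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$, independent of the covariates, $\bar x$, and the coin flips.*

The next two assumptions describe alternative settings. The first imposes no smoothness and allows any covariate space.

**Assumption 2** *(a) $\mathcal M_0$ and $\mathcal M_1$ are nonempty sets of measurable functions bounded in absolute value by $B$.*

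*(b) The distribution of $z(x)$ has no atoms, and $\bar x\sim P$.*

Part (b) places the cut-off at a uniform quantile. Ties can be removed by adding a lottery number to $x$. Write $\kappa=1+B^2/\sigma^2$.

**Assumption 3** *The covariates lie in $\mathbb R^d$, $p$ is a positive integer, and $B,L>0$.*

*(a) $\mathcal M_0=\mathcal M_1=\{m\in H^p(\mathbb R^d):|m|\le B,\ \int|\nabla^pm|^2\le L^2\}$, where $|\nabla^pm|^2=\sum_{i_1,\ldots,i_p}(\partial_{i_1}\cdots\partial_{i_p}m)^2$.*

*(b) $\bar x$ has a continuous density $w$ with compact support. On an open set containing that support, $P$ has a positive Hölder continuous density $f$, and $z$ is continuously differentiable with $\nabla z\neq0$.*

### 3.2 Posterior Mean Estimation

Let $\Pi_j$ be a prior on functions bounded by $B$, with $(m,x)\mapsto m(x)$ measurable. Let $\hat m_j$ be the posterior mean of $m_j(\bar x)$ given the units in arm $j$. The formula takes no special account of the boundary.

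**Theorem 1** *Under Assumptions 1 and 2, in the RD design, for every $m_j\in\mathcal M_j$ and $\delta>0$,*

$$E[\hat m_j-m_j(\bar x)]^2\le\kappa\left[\delta^2+\frac{2\sigma^2}{n+1}\ln\frac1{\Pi_j\{m:\|m-m_j\|_{L^2(P)}\le\delta\}}\right].$$

PROOF: see Appendix A □

The bound does not involve $z$. Suppose both classes have metric entropy $O(\delta^{-1/\beta})$. Uniform priors on suitable nets then give $\hat m_1-\hat m_0$ a risk of order $n^{-2\beta/(2\beta+1)}$. This covers Hölder balls on a cube, with $\beta=p/d$, for an arbitrarily irregular frontier. It also covers monotone functions of a scalar, with $\beta=1$, which need not be continuous.

### 3.3 Kernel Estimation

Let $\mathcal Fk(\omega)=\int k(t)e^{-i\omega't}dt$. All integrals over frequencies include the factor $(2\pi)^{-d}$. Set $V=\int\mathbf 1\{|\omega|\le1\}$, so that $V=1/\pi$ when $d=1$.

Under Assumption 3, the average squared bias of a kernel estimator is controlled by the condition

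$$|1-\mathcal Fk(\omega)|\le|\omega|^p. \tag{1}$$

Its variance is proportional to $\int k^2$. In both designs the ideal kernel satisfies

$$|1-\mathcal Fk(\omega)|=u_*(\omega):=\min(1,|\omega|^p).$$

In the experiment one can take $\mathcal Fk=1-u_*$, but each arm contains only half of the nearby units. In the RD design the kernel must vanish on a half-space, and Lemma B2 shows what this costs. The resulting variance constants are

$$A^E=2\int(1-u_*)^2=\frac{4p^2V}{(p+d)(2p+d)},\qquad A=\int(u_*^2-1-2\ln u_*)=\frac{4p^2V}{d(2p+d)}. \tag{2}$$

To define the estimator, take a kernel $k$ from Lemma B3 and a closed ball $\mathcal B$ containing its support. In the RD design, choose $\mathcal B\subset\{t_1>0\}$. Take finitely many smooth functions $\chi_q$, each supported near a point $x_q$ in the support of $w$. They should satisfy $\sum_q\chi_q^2\le1$, with equality on that support.

For each $q$, rotate $k$ and $\mathcal B$ so that the first axis points along $\nabla z(x_q)$. For a small $\eta>0$, put $w_q=w(x_q)+\eta$ and $h_q=hw_q^{-1/(2p)}$. The kernels and windows for the two arms are

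$$K_j(x)=h_q^{-d}k\big(\pm(x-\bar x)/h_q\big),\qquad \mathcal W_j=\bar x\pm h_q\mathcal B,$$

with the plus sign for $j=1$.

The first $n'=\lceil n/\ln n\rceil$ observations form a pilot sample. Fit a polynomial of degree $p-1$ by least squares to the pilot units of arm $j$ in $\mathcal W_j$, and truncate it at $\pm B$ to obtain $\tilde m_j$. Let $\tilde f_j$ be one plus the number of these units, divided by $n'\,\mathrm{vol}(\mathcal W_j)$. Then define

$$\hat m_{jq}=\int K_j\tilde m_j+\frac{1}{(n-n')\tilde f_j}\sum_{i>n':\,D_i=j}K_j(x_i)[y_i-\tilde m_j(x_i)],$$

$$\hat\alpha=\sum_q\chi_q^2(\bar x)(\hat m_{1q}-\hat m_{0q}).$$

This estimator does not use $f$. Its risk depends on

$$\Omega=\sigma^2\int w^{1+d/(2p)}/f.$$

**Theorem 2** *Suppose Assumption 3 holds and, given $\bar x$, the observations are i.i.d. with errors of conditional mean zero and conditional variance at most $\sigma^2$. Let $nh^{2p+d}$ converge to a positive constant. For every $\epsilon>0$, one can choose $k$, $\eta$, and the $\chi_q$ so that, in the RD design and for all large $n$,*

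$$\sup_{m_0,m_1}E[\hat\alpha-\alpha(\bar x)]^2\le(1+\epsilon)\left[4L^2h^{2p}+\frac{2A\Omega}{nh^d}\right]. \tag{3}$$

*In the experiment the same statement holds with $A^E$ in place of $A$.*

PROOF: see Appendix A □

## 4 Optimal Rates and Constants

### 4.1 Arbitrary Function Classes

Let $I_n(\Pi)$ be the mutual information between $m\sim\Pi$ and $n$ independent observations on $(x,m(x)+\varepsilon)$. The capacity $C_n(\mathcal M)$ is the supremum of $I_n(\Pi)$ over finitely supported priors on $\mathcal M$. Define

$$\Psi_n=\frac{2\sigma^2}{n+1}\big[C_{n+1}(\mathcal M_0)+C_{n+1}(\mathcal M_1)\big].$$

This quantity does not depend on the running variable.

**Theorem 3** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $n$, $\ \Psi_n\le R_n^\pm\le\kappa\Psi_n$ and $R_n^\pm\le R_n\le2R_n^\pm$.*

*(b) For every $n$,*

$$\frac{R_n^E}{4\kappa}\le R_n\le\frac{2\kappa}{n+1}\sum_{t=0}^nR_t^E.$$

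*(c) Suppose both classes are totally bounded in the supremum norm, and at least one is infinite as a subset of $L^2(P)$. Then $R_n^\pm/\Psi_n\to1$, uniformly over running variables.*

*(d) Take any list of pairs of classes bounded by $B$, indexed by $l=1,2,\ldots$. There is a single estimator of the two conditional means whose maximum risk on each pair $l$ exceeds that pair's $R_n^\pm$ by at most $4\sigma^2\kappa\ln[l(l+1)]/(n+1)$.*

PROOF: see Appendix A □

Part (b) extends Porter's conclusion to every bounded class. Uniformly consistent estimation is possible in the RD design if and only if it is possible in the experiment. If $R_n^E\asymp n^{-\gamma}$ with $\gamma<1$, then $R_n\asymp n^{-\gamma}$. Any such rate obtained for an experiment from additivity, shape restrictions, or other structure is also the RD rate.

To interpret part (c), let $z$ be a lottery number unrelated to outcomes. The RD design is then an experiment whose treatment probability is uniform on $(0,1)$. Under the conditions of part (c), every other running variable has the same asymptotic risk for the two conditional means, including the constant. Losing overlap costs exactly as much as this random imbalance between the arms.

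Part (d) shows that adaptation costs only $O(1/n)$. At a fixed point, adaptation to unknown smoothness costs a logarithmic factor (Lepski 1990; see Sun 2005 for RD estimation).

### 4.2 The Efficiency Bound

The factor two in part (a) arises because the biases on the two sides can reinforce each other. For Sobolev classes this interaction can be solved exactly.

**Theorem 4** *Under Assumptions 1 and 3,*

$$R_n=(1+o(1))\,\frac{4(2p+d)L^2}{d}\left[\frac{pV\Omega}{(2p+d)L^2\,n}\right]^{2p/(2p+d)}. \tag{4}$$

*The same formula gives $R_n^E$ when $n$ on the right is replaced by $(1+p/d)n$. Consequently,*

$$R_{\lceil(1+p/d)n\rceil}\big/R_n^E\longrightarrow1 .$$

PROOF: see Appendix A □

The bound applies to all estimators, and the estimator of section 3.3 comes arbitrarily close to it. The factor $1+p/d=A/A^E$ does not depend on $L$, $\sigma$, $f$, $w$, or the shape of the frontier.

For a point of reference, take $d=1$ and $p=2$. Local linear regression with triangular weights has equivalent kernel $6(1-t)(1-2t)$ on $[0,1]$. For this kernel, $\int k^2=24/5$ and $\sup|1-\mathcal Fk|/\omega^2=1/20$. After dilation to meet (1), its variance constant is 1.073, against the optimum $A=16/(5\pi)\approx1.019$.

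The main difficulty in the lower bound is making the two biases reinforce each other. At a fixed cut-off, one can take $m_0$ to be the negative reflection of $m_1$ about that point. A nonconstant function cannot have that relation about every point. The proof instead generates both functions from one white noise, through filters that are reflections of each other. The filter's phase is chosen so that, at every cut-off, the hardest perturbation of $m_1$ comes with its negative reflection in $m_0$.

## 5 Extensions

Normality is not essential for parts (a) and (b) of Theorem 3. Suppose $y\in[0,1]$ has an otherwise unrestricted conditional distribution, and the functions in $\mathcal M_j$ take values in $[\eta,1-\eta]$. Replacing $y_i$ by a Bernoulli draw with mean $y_i$ shows that binary outcomes are least favorable. The divergence between Bernoulli distributions with means $u,u'\in[\eta,1-\eta]$ lies between $2(u-u')^2$ and $(u-u')^2/[\eta(1-\eta)]$. These bounds replace the normal ones in (7) below. Parts (a) and (b) follow, with capacity computed for binary outcomes, $2\sigma^2$ replaced by $\eta(1-\eta)$, and $\kappa=1/[2\eta(1-\eta)]$.

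If $\bar x$ has density at most $K$ with respect to $P$, the bound in Theorem 1 and the bound $R_n\le2\kappa\Psi_n$ hold after multiplication by $K$.

The results do not cover restrictions that link the arms, such as common treatment effects. Theorem 4 is specific to Sobolev classes and equal variances, and its optimal bandwidth depends on $L$ and $\Omega$. The exact minimax constant at a fixed cut-off is not determined here.

## 6 Conclusion

When risk is averaged over the cut-off and the arms are restricted separately, the RD design can be compared precisely with an experiment. Under Assumptions 1 and 2, it shares every polynomial nonparametric rate of the experiment, because the information in a sample does not depend on how its units are ranked. Under Assumptions 1 and 3, the remaining loss is a factor of $1+p/d$ in sample size.

## A Proofs

Below, $C$ and $c$ are generic positive constants, $\|\cdot\|$ is the Lebesgue $L^2$ norm, and $KL$ is Kullback–Leibler divergence.

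PROOF OF THEOREM 1: Fix an arm, with regression function $m$ and prior $\Pi$. Take $n+1$ independent observations on $(x,m(x)+\varepsilon)$. Let $P_m$ be their joint law, and let $P_\Pi=\int P_{m'}\,d\Pi(m')$. Sort the observations by decreasing $z$ for arm 1, and by increasing $z$ for arm 0.

For $t=0,\ldots,n$, let $\mathcal G_t$ be generated by all the covariates and the first $t$ outcomes. Let $U_t$ be the value of $m$ at covariate $t+1$. Let $Q_t$ be the predictive distribution of outcome $t+1$ given $\mathcal G_t$ under $P_\Pi$, and let $\hat U_t$ be its mean.

The points $\bar x,x_1,\ldots,x_n$ are i.i.d. So the rank of $\bar x$ is uniform and independent of the sorted covariates. The units preceding $\bar x$ are exactly those in the arm. Hence

$$E_m[\hat m-m(\bar x)]^2=\frac1{n+1}\sum_{t=0}^nE_m(\hat U_t-U_t)^2. \tag{5}$$

Given the covariates the order is fixed, so the chain rule gives

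$$\sum_{t=0}^nE_m\,KL\big(N(U_t,\sigma^2)\,\|\,Q_t\big)=KL(P_m\|P_\Pi). \tag{6}$$

By Lemma B1, (5) is at most $2\sigma^2\kappa\,KL(P_m\|P_\Pi)/(n+1)$.

Let $\mathcal N$ be the $\delta$-ball around $m$. Since $P_\Pi\ge\Pi(\mathcal N)P_{\Pi(\cdot|\mathcal N)}$ and $KL$ is convex,

$$KL(P_m\|P_\Pi)\le-\ln\Pi(\mathcal N)+\frac{(n+1)\delta^2}{2\sigma^2}.$$

The theorem follows. □

PROOF OF THEOREM 2: All remainders are uniform over the class. Choose the supports of the $\chi_q$ small enough that $w\le w_q\le w+2\eta$ on each.

In the RD design, also require $t'\nabla z(x)>0$ for $t$ in the rotated ball and $x$ near the support of $\chi_q$. For small $h$, all units in $\mathcal W_j$ then belong to arm $j$. Thus arm $j$ has density $f_j=f$ on $\mathcal W_j$ in the RD design, and $f_j=f/2$ in the experiment.

By Jensen's inequality, the risk is at most

$$\sum_q\int w\chi_q^2\;E\big[(\hat m_{1q}-\hat m_{0q}-\alpha(\bar x))^2\mid\bar x\big]\,d\bar x .$$

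*The pilot.* Theorem 11.3 of Györfi et al. (2002) concerns least squares on a linear space of dimension $r$, truncated at a bound $B$ on the regression function. With $n'$ observations and conditional variance at most $\sigma^2$, its integrated mean squared error is at most $C\max(\sigma^2,B^2)r(1+\ln n')/n'$ plus eight times the squared approximation error.

Apply this with covariate $(x,D)$, multiplying the response and the polynomials by $\mathbf 1\{x\in\mathcal W_j,D=j\}$. By the Poincaré inequality, the squared approximation error is at most $Ch^{2p}\int_{\mathcal W_j}|\nabla^pm_j|^2$. Therefore

$$\rho^2(\bar x):=h^{-d}E\Big[\int_{\mathcal W_j}(\tilde m_j-m_j)^2\,\Big|\,\bar x\Big]\quad\text{satisfies}\quad\int\chi_q^2\rho^2=O(h^{2p}\ln^2n).$$

By Bernstein's inequality and Hölder continuity, $|f_j/\tilde f_j-1|\le n^{-c}$ on $\mathcal W_j$ outside an event of probability $O(e^{-n^c})$. On that event the conditional risk is at most polynomial in $n$, so the event can be ignored.

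*Variance.* Condition on $\bar x$ and the pilot. No unit enters both arms, so the variance of $\hat m_{1q}-\hat m_{0q}$ is at most

$$\frac1{n-n'}\sum_j\int K_j^2\frac{f_j}{\tilde f_j^2}\big[\sigma^2+(m_j-\tilde m_j)^2\big].$$

The second term in brackets is negligible by the bound on $\rho$. Let $A'=\|k\|^2$ in the RD design and $A'=2\|k\|^2$ in the experiment. The total variance contribution is at most

$$(1+o(1))\frac{2A'\sigma^2}{nh^d}\int\frac{w(w+2\eta)^{d/(2p)}}{f}.$$

*Bias.* The conditional bias of $\hat m_{jq}$ is

$$b_{jq}(\bar x)+\int K_j(m_j-\tilde m_j)(f_j/\tilde f_j-1),\qquad b_{jq}(\bar x)=\int K_jm_j-m_j(\bar x).$$

The second term has integrated mean square $O(n^{-2c}h^{2p}\ln^2n)=o(h^{2p})$.

Define $F_j$ by $\mathcal FF_j=|\omega|^p\mathcal Fm_j$, so that $\|F_j\|\le L$. Then $b_{jq}=h_q^pTF_j$, where $T$ has Fourier multiplier $\varphi(h_q\omega)$ and

$$\varphi(\omega)=[\mathcal Fk(\mp\omega)-1]/|\omega|^p.$$

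By Lemma B3, $|\varphi|\le1$, and $\varphi$ is continuous and vanishes at infinity. It is therefore uniformly continuous. Taking Fourier transforms and applying Minkowski's inequality,

$$\|\chi_qTF_j-T(\chi_qF_j)\|\le L\int|\mathcal F\chi_q(\xi)|\sup_\omega|\varphi(\omega+h_q\xi)-\varphi(\omega)|\,d\xi=o(1).$$

Hence $\|\chi_qb_{jq}\|\le h_q^p(\|\chi_qF_j\|+o(1))$. Since $w_qh_q^{2p}=h^{2p}$ and $\sum_q\chi_q^2\le1$,

$$\sum_q\int w\chi_q^2(b_{1q}-b_{0q})^2\le2\sum_{j,q}w_q\|\chi_qb_{jq}\|^2\le(4L^2+o(1))h^{2p}.$$

Take $\eta$ small, and use Lemma B3 to bring $A'$ close to $A$ or $A^E$. This gives (3). □

PROOF OF THEOREM 3: Use the notation from the proof of Theorem 1, now with $m$ drawn from a finitely supported prior $\Pi$. Let $\Sigma(\Pi)=\sum_tE(\hat U_t-U_t)^2$.

Averaging (6) over $\Pi$ gives $I_{n+1}(\Pi)$ on the right. The predictive distribution minimizes posterior expected divergence, so replacing $Q_t$ by $N(\hat U_t,\sigma^2)$ can only increase the averaged left side. Together with Lemma B1, this yields

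$$2\sigma^2I_{n+1}(\Pi)\le\Sigma(\Pi)\le2\sigma^2\kappa\,I_{n+1}(\Pi). \tag{7}$$

The same argument proves (7) when the observations are left in sampling order.

I also use the following case of Fan's (1953) minimax theorem. For a family of real convex lower semicontinuous functions on a compact convex set, the minimum of their supremum equals the supremum, over finite mixtures, of the minimum of the mixture.

Consider estimators bounded by $B$ that use outcomes from one arm only. They form a weakly compact convex subset of $L^2$ of the data law at $m=0$, and that law dominates all the others. Each risk is convex and norm continuous on this set, so it is weakly lower semicontinuous. The minimax risk for one arm is therefore the supremum of its Bayes risks.

*Part (a).* By (5), the minimax risk for arm $j$ is $r_j=\sup_\Pi\Sigma(\Pi)/(n+1)$, with $\Pi$ ranging over priors on $\mathcal M_j$. Combining the two estimators gives $R_n^\pm\le r_0+r_1$ and $R_n\le2(r_0+r_1)$.

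Under a product prior, $m_0$ and $m_1$ remain independent given the data. So the Bayes risk under either loss is the sum of the two one-arm Bayes risks. Thus $R_n^\pm=r_0+r_1\le R_n$. Now apply (7).

*Part (b).* Let $\beta_t(\Pi)$ be the Bayes risk for $m(\bar x)$ from $t$ i.i.d. observations. It is nonincreasing in $t$, and $\sum_{t\le n}\beta_t$ equals $\Sigma(\Pi)$ for the sampling order.

An experiment with $t$ units has at most $t$ in each arm, so $R_t^E\ge\beta_t(\Pi_0)+\beta_t(\Pi_1)$. Sum over $t$, apply (7), and maximize over the priors. This gives $\sum_{t\le n}R_t^E\ge(n+1)\Psi_n$, and the upper bound follows from (a).

Conversely, an arm of the experiment has $N\sim\mathrm{Bin}(n,1/2)$ units. By (7), $(N+1)\beta_N\le2\sigma^2\kappa C_{n+1}(\mathcal M_j)$. Also $E(N+1)^{-1}\le2/(n+1)$. Applying the minimax theorem to each arm and differencing gives $R_n^E\le4\kappa\Psi_n\le4\kappa R_n$.

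*Part (c).* Let $J$ be a discrete label drawn jointly with $m$. Write $H(J)$ for its entropy and $\Pi_J$ for the conditional prior. Then

$$\Sigma(\Pi)=E\,\Sigma(\Pi_J)+\sum_tE\big(E[U_t|\mathcal G_t,J]-\hat U_t\big)^2\le E\,\Sigma(\Pi_J)+2\sigma^2\kappa H(J). \tag{8}$$

For the inequality, apply Lemma B1 to the predictive distributions with and without $J$. By the chain rule, their expected divergences sum to the mutual information between $J$ and the data, which is at most $H(J)$.

Partition each class into finitely many pieces, each within $\eta$ of some function in the supremum norm. Let $J$ identify the piece. Given $J$ and the covariates, $U_t$ lies in an interval of length $2\eta$. So (7) holds for $\Pi_J$ with $\kappa$ replaced by $1+\eta^2/\sigma^2$. By (8),

$$R_n^\pm\le(1+\eta^2/\sigma^2)\Psi_n+C_\eta/(n+1),$$

where $C_\eta$ does not depend on $z$. A uniform prior on $r$ functions that are distinct in $L^2(P)$ has $I_n\to\ln r$. Hence $n\Psi_n\to\infty$. Let $n\to\infty$ and then $\eta\to0$.

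*Part (d).* Let $r_j^l$ be the minimax risk for arm $j$ on pair $l$. Apply the minimax theorem to the functions, indexed by $(l,m)$ with $m\in\mathcal M_j^l$,

$$E_m[\hat m-m(\bar x)]^2-r_j^l-\frac{2\sigma^2\kappa\ln[l(l+1)]}{n+1}.$$

For a finite prior on $(l,m)$, take $J=l$ in (8). Since $\sum_l1/[l(l+1)]=1$, we have $H(J)\le E\ln[J(J+1)]$. Every Bayes value is thus nonpositive, and so is the minimax value. Add the two arms. □

PROOF OF THEOREM 4: The bracket in (3) is minimized when

$$h^{2p+d}=\frac{dA\Omega}{4pL^2n},\qquad\text{with minimum}\quad\Big(1+\frac d{2p}\Big)\frac{2A\Omega}{nh^d}. \tag{9}$$

By (2), this minimum is the leading expression in (4). The same calculation applies with $A^E$. So Theorem 2 gives both upper bounds. The two lower bounds are proved together.

*Step 1: filters.* Fix a smooth positive radial function $u$ with $u_*\le u\le1$. For the RD design, take $k$ from Lemma B2 and put

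$$S=u^{-2}-1,\qquad \mathcal Fa=\sqrt S\,(1-\mathcal Fk)/u .$$

For the experiment, put $S=2(u^{-1}-1)$ and $\mathcal Fa=\sqrt S$. In both cases define

$$\mathcal F\phi=u\sqrt S,\qquad g=a*\phi,\qquad M=\int|\omega|^{2p}S .$$

The functions $a$, $\phi$, and $g$ are real, with bounded and compactly supported Fourier transforms. Also $\phi$ is radial and $|\mathcal Fa|^2=S$.

Let $G=\int_{t_1>0}g^2$ in the RD design and $G=\frac12\|g\|^2$ in the experiment. Then

$$\|\phi\|^2+G=g(0). \tag{10}$$

In the RD design, (10) follows from Lemma B2 because $\|\phi\|^2=\int(1-u^2)$. In the experiment, it is the integral of the identity $2u(1-u)+2(1-u)^2=2(1-u)$.

*Step 2: the prior.* Fix $\epsilon\in(0,1)$ and define $h$ by

$$\frac{M\Omega}{2nh^{2p+d}}=(1-\epsilon)L^2. \tag{11}$$

Take finitely many small disjoint cubes $Q\subset\{w>0\}$. Write $w_Q$ and $f_Q$ for the values of $w$ and $f$ at the center of $Q$. Let $0\le\chi_Q\le1$ be smooth, supported in the interior of $Q$, and equal to one on a smaller open cube $Q'$. These can be chosen so that

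$$\sum_Q\frac{\sigma^2w_Q^{1+d/(2p)}}{f_Q}\mathrm{vol}(Q)\le(1+\epsilon)\Omega,\qquad\sum_Q\frac{\sigma^2w_Q^{d/(2p)}}{f_Q}\int_{Q'}w\ge(1-\epsilon)\Omega. \tag{12}$$

Put $h_Q=hw_Q^{-1/(2p)}$ and $\theta_Q^2=\sigma^2/(nf_Qh_Q^d)$. Let $a_Q$ and $g_Q$ be $a$ and $g$, rotated so that the first axis points along $\nabla z$ at the center of $Q$. With independent Gaussian white noises $W_Q$ on $\mathbb R^d$, define

$$m_1(x)=\sum_Q\frac{\theta_Q\chi_Q(x)}{\sqrt2}\int a_Q(x/h_Q-t)\,dW_Q(t),$$

$$m_0(x)=-\sum_Q\frac{\theta_Q\chi_Q(x)}{\sqrt2}\int a_Q(t-x/h_Q)\,dW_Q(t).$$

Each stochastic integral is a smooth stationary Gaussian field with spectral density $S$, evaluated at $x/h_Q$. Its maximum absolute value on $Q$ is $O_p(\sqrt{\ln n})$. Since $\theta_Q\asymp h^p$, it follows that $\sup|m_j|=o_p(1)$.

In $\nabla^pm_j$, the terms that differentiate $\chi_Q$ have norm $O_p(h)$. The squared norm of the remaining term has mean $\sum_Q\theta_Q^2M\|\chi_Q\|^2/(2h_Q^{2p})$. By (11) and (12), this is at most $(1-\epsilon^2)L^2$. Its variance is $O(h^d)$, because the derivatives of the stationary field have square integrable covariance functions. So both functions belong to the class with probability tending to one.

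*Step 3: posterior variance.* Condition on $\bar x\in Q'$, the covariates, and the assignments. Then $\alpha(\bar x)$ and the outcomes are jointly normal. Let

$$\xi=\sqrt2\int\phi(t-\bar x/h_Q)\,dW_Q(t).$$

Because $\phi$ is even,

$$\mathrm{Cov}(\xi,m_1(x))=\theta_Q\chi_Q(x)\,g_Q\Big(\frac{x-\bar x}{h_Q}\Big),\qquad\mathrm{Cov}(\xi,m_0(x))=-\theta_Q\chi_Q(x)\,g_Q\Big(\frac{\bar x-x}{h_Q}\Big).$$

Put $\Delta_i=\mathrm{Cov}(\xi,y_i)$ and $\Xi=\xi-\sigma^{-2}\sum_i\Delta_i\varepsilon_i$. Then $\Xi$ is uncorrelated with every $y_i$, and hence independent of the outcomes. Its covariance with $\alpha(\bar x)$ is $2\theta_Qg(0)$. By the Cauchy–Schwarz inequality,

$$\mathrm{Var}(\alpha(\bar x)\mid\text{data})\ge\frac{4\theta_Q^2g(0)^2}{2\|\phi\|^2+\sigma^{-2}\sum_i\Delta_i^2}.$$

Given $\bar x$, the variance of $\sigma^{-2}\sum_i\Delta_i^2$ is $O(n\theta_Q^4h^d)=o(1)$. By a change of variables and dominated convergence, its mean tends to $2G'f(\bar x)/f_Q$. Here $G'=\int_{t'\nabla z(\bar x)>0}g_Q^2$ in the RD design, and $G'=G$ in the experiment.

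If the cubes are small enough, $G'f(\bar x)/f_Q$ is uniformly close to $G$. By (10), the posterior variance is then at least

$$(1-\epsilon+o_p(1))\,2g(0)\theta_Q^2 .$$

*Step 4: the bound.* Consider the truncated loss $\min\{nh^d[\hat\alpha-\alpha(\bar x)]^2,T\}$. Functions outside the class contribute $o(1)$ to its prior expectation. The posterior is normal, so its mean minimizes the expected truncated loss, and that minimum increases with the posterior variance.

Integrate over $\bar x$ and apply Fatou's lemma. Then let $T\to\infty$ and use (12). This gives

$$\liminf_n\,nh^dR_n\ge(1-\epsilon)^2\,2g(0)\Omega,$$

and likewise for $R_n^E$.

Finally, let $\epsilon\to0$ and $u\to u_*$. By dominated convergence, in the RD design,

$$M\to\int(1-u_*^2)=\frac{dA}{2p},\qquad g(0)\to-2\int\ln u_*=\Big(1+\frac d{2p}\Big)A .$$

In the experiment,

$$M\to2\int u_*(1-u_*)=\frac{dA^E}{2p},\qquad g(0)\to2\int(1-u_*)=\Big(1+\frac d{2p}\Big)A^E .$$

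In each case (11) becomes the bandwidth in (9), and the lower bound becomes the minimum in (9). □

## B Lemmas

The first lemma is a standard inequality for sub-Gaussian distributions.

**Lemma B1** *Let $Q$ be the law of $U+\varepsilon$, where $U$ lies in an interval of length $2b$ and is independent of $\varepsilon\sim N(0,\sigma^2)$. If the mean of a distribution $Q'$ exceeds that of $Q$ by $\Delta\in\mathbb R$, then $\Delta^2\le2(\sigma^2+b^2)KL(Q'\|Q)$.*

PROOF: Hoeffding's lemma gives $\ln E_Qe^{\lambda(y-E_Qy)}\le\lambda^2(\sigma^2+b^2)/2$. The variational formula for $KL$ then gives $KL(Q'\|Q)\ge\lambda\Delta-\lambda^2(\sigma^2+b^2)/2$. Maximize over $\lambda$. □

The second is a Wiener–Hopf factorization on a half-space.

**Lemma B2** *Let $u$ be smooth and radial, with $0<u\le1$ and $u=1$ outside a bounded set. There is a real $k\in L^1\cap L^\infty$, vanishing on $\{t_1\le0\}$, such that*

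$$|1-\mathcal Fk|=u,\qquad\|k\|^2=\int(u^2-1-2\ln u).$$

*The continuous function $g$ with $\mathcal Fg=(u^{-2}-1)(1-\mathcal Fk)$ equals $k$ on $\{t_1>0\}$, and $g(0)=-2\int\ln u$.*

PROOF: Let $\ell$ be the real even Schwartz function with $\mathcal F\ell=-2\ln u$, and put $\lambda=\ell\,\mathbf 1\{t_1>0\}$. Then $\mathcal F\lambda+\overline{\mathcal F\lambda}=-2\ln u$. Define

$$k=\sum_{r\ge1}(-1)^{r+1}\lambda^{*r}/r!,$$

where $\lambda^{*r}$ is the $r$-fold convolution. The series converges in $L^1$ and uniformly, and each term vanishes on $\{t_1\le0\}$. Also $1-\mathcal Fk=\exp(-\mathcal F\lambda)$, which has modulus $u$.

It follows that $\mathcal Fg=[\exp(\overline{\mathcal F\lambda})-1]+\mathcal Fk$. The bracket is the transform of a function supported in $\{t_1\le0\}$, so $g=k$ on $\{t_1>0\}$. The terms of $k$ with $r\ge2$ are continuous and vanish at zero. Letting $t\to0$ within the half-space gives $g(0)=\ell(0)=-2\int\ln u$.

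By Parseval's identity,

$$\|k\|^2=\int gk=g(0)-\int\mathcal Fg\,\overline{(1-\mathcal Fk)}=g(0)-\int(1-u^2).\qquad\square$$

**Lemma B3** *For every $\epsilon>0$ there is a real smooth kernel with compact support in $\{t_1>0\}$ that satisfies (1), $1-\mathcal Fk(\omega)=O(|\omega|^{p+1})$, and $\|k\|^2\le A+\epsilon$. If the compact support may lie anywhere, the last bound can be replaced by $2\|k\|^2\le A^E+\epsilon$.*

PROOF: For small $\delta$, choose a smooth radial $u\ge\delta^{p+1}$ such that:

- $u=\delta^{p+1}$ for $|\omega|\le\sqrt\delta$, and $u\le u_*$ elsewhere;
- $u=u_*$ for $|\omega|\ge2\sqrt\delta$, except on the shell $\big||\omega|-1\big|\le\delta$, where $u\ge1/2$.

In the half-space case, take $k_0$ from Lemma B2. Otherwise define $k_0$ by $\mathcal Fk_0=1-u$. As $\delta\to0$, $\|k_0\|^2$ tends to $A$ or $A^E/2$, respectively.

Approximate $k_0$ to within $\delta^{p+2}$, in both $L^1$ and $L^2$, by a smooth $k_1$ with admissible compact support. Then $|1-\mathcal Fk_1|\le(1+\delta)u$.

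Fix a smooth $\psi$ with compact support in $\{t_1>0\}$, integral one, and vanishing moments of orders $1,\ldots,p$. A suitable polynomial times a bump function has these properties. Define $k$ by

$$1-\mathcal Fk(\omega)=[1-\mathcal Fk_1(\omega)]\,[1-\mathcal F\psi(\omega/\delta)].$$

This kernel is smooth, has admissible support, and satisfies $1-\mathcal Fk=O(|\omega|^{p+1})$. Moreover $\|k-k_1\|=O(\delta^{d/2})$.

For $|\omega|\le\sqrt\delta$, we have $|1-\mathcal Fk|\le C\delta^{p+1}|\omega/\delta|^p\le|\omega|^p$. For $|\omega|\ge\sqrt\delta$, $\mathcal F\psi(\omega/\delta)\to0$ uniformly, so $|1-\mathcal Fk|\le(1+o(1))|\omega|^p$. A dilation by a factor tending to one gives (1). □
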